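\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sn}{\mathcal{S}_n}

\begin{document}
\begin{center}
\Large\textbf{Worst-case efficiency for two-level models with interactions of arbitrary order on a symmetrically restricted design region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how much efficiency can be lost when a $2^K$ experiment with interactions of up to $d$ factors is confined to the $n+1$ central values of the number of active factors. The parameters are estimable exactly when $n\ge d$. In that case one explicit design is more than $52\,\%$ $D$-efficient relative to the full factorial, for all $K$ and $d$. For $D$-optimal designs the largest loss over all $K$ is asymptotically $0.1619\,d/n^2$. The $A$-criterion has a sharp threshold at $n/d=1.2466\ldots$ Above it the worst-case efficiency tends to one, and below it the worst-case efficiency decays exponentially in $d$ at an explicit rate.
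\end{abstract}

\section{Introduction}
When test items are generated from $K$ rules, items with very few or very many active rules are of little use for calibration. The number of active rules is therefore bounded from both sides, and the full factorial design is no longer available. Optimal designs under such bounds were obtained by Freise, Holling and Schwabe (2018) for main effects and by Freise and Schwabe (2018) for two-factor interactions.

Both papers identify when the restriction costs nothing. For interactions of up to $d$ factors this requires a $2d$-wise uniform distribution, and hence a range of order $\sqrt{dK}$ for the number of active rules (Boppana, H{\aa}stad, Lee and Viola, 2019). However, the efficiencies tabulated by Freise and Schwabe (2018) for $K\le22$ stay above $0.88$ even when only three values of that number are admitted. This suggests a different question: how large can the loss ever become, if neither the number of rules nor the order of the interactions is limited?

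We show that a range of order $d$ suffices for almost full efficiency, however large $K$ is. For the $D$-criterion estimability is all that is needed (Theorems~\ref{thm:half} and~\ref{thm:D}). For the $A$-criterion the range has to be about one quarter wider, and we find the exact constant (Theorems~\ref{thm:rate} and~\ref{thm:A}).

We use the reduction to invariant designs from the two design papers above, and a decomposition of functions on the hypercube which goes back to Dunkl (1976); see also Schrijver (2005). That $d+1$ consecutive layers of the hypercube determine a polynomial of degree $d$ is standard (see Amireddy et al., 2024). Filmus and Mossel (2019, Section~6) give quantitative interpolation results from $d+1$ separated layers for $d=O(\sqrt{K/\log K})$. We are not aware of earlier efficiency bounds which are uniform in both $K$ and $d$.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:blocks} describes the information matrix. The two criteria are treated in Sections~\ref{sec:D} and~\ref{sec:A}, followed by a discussion in Section~\ref{sec:disc}. Proofs and a table are collected in the appendices.

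\section{Model Description, Efficiency and Invariance}\label{sec:model}
An item is a point $\bm{x}\in\{-1,+1\}^K$, where $x_k=+1$ means that rule $k$ is active. We admit between $L$ and $K-L$ active rules. With $n=K-2L$ and $s(\bm{x})=\sum_kx_k$ the design region is
\[
\mathcal{X}_{L,K-L}=\{\bm{x};\ s(\bm{x})\in\Sn\},\qquad \Sn=\{-n,-n+2,\ldots,n\}.
\]
Observations are uncorrelated and homoscedastic with mean $\bm{f}(\bm{x})^\top\bm{\beta}$. In the \emph{model of order $d$} the entries of $\bm{f}$ are the monomials $x_T=\prod_{k\in T}x_k$ with $|T|\le d$. Their number is $p=p_d=\sum_{i\le d}\binom Ki$. Two-factor interactions correspond to $d=2$.

If $d>n$, the model contains the nonzero function $\prod_{y\in\Sn}(s(\bm{x})-y)$, which vanishes on the design region, so $\bm\beta$ is not estimable. We therefore assume throughout that
\[
1\le d\le n\le K,\qquad K-n\ \text{even}.
\]
Extrema and statements of uniformity refer to this range.

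An approximate design $\xi$ is a probability distribution on the design region. Its information matrix is $\M(\xi)=\sum_{\bm x}\xi(\bm{x})\bm{f}(\bm{x})\bm{f}(\bm{x})^\top$. The full factorial has information matrix $\I_p$, so the best attainable efficiencies relative to it are
\[
E_D=\max_\xi\,\det(\M(\xi))^{1/p},\qquad E_A=\max_\xi\,\frac{p}{\tr\M(\xi)^{-1}}.
\]
Both depend on $(K,d,n)$. The trace $\tr\M(\xi)^{-1}$ is also the standardized prediction variance averaged over all $2^K$ items, including the excluded ones.

By convexity and invariance under permutations of the rules, both maxima are attained by invariant designs (see Pukelsheim, 1993). Such a design is uniform on each orbit $\{\bm{x};\ s(\bm{x})=s\}$ and is given by its orbit weights $w(s)$, $s\in\Sn$.

\section{Block Structure of the Information Matrix}\label{sec:blocks}
Let $B_m(s)=2^{-m}\binom{m}{(m+s)/2}$ be the distribution of a sum of $m$ independent random signs. For $0\le j\le\min\{d,K/2\}$ we always write
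\[
m=K-2j,\qquad t=d-j,\qquad \mu_j=\binom Kj-\binom K{j-1},
\]
and
\begin{equation}\label{eq:phi}
\phi_j(s)=\frac{B_m(s)}{B_K(s)}=\prod_{i=0}^{j-1}\frac{(K-2i)^2-s^2}{(K-2i)(K-2i-1)}.
\end{equation}
On the support of $B_K$ this function is nonincreasing in $|s|$. Let $\bm{k}_j(s)$ be the vector of orthonormal (Krawtchouk) polynomials for $B_m$ of degrees $0,\ldots,\min\{t,m\}$. Its first two entries are $1$ and $s/\sqrt m$. The known decomposition takes the following form.

\begin{lemma}\label{lem:blocks}
The information matrix of an invariant design is orthogonally similar to a block diagonal matrix which contains, for each $j$, $\mu_j$ copies of
\[
\M_j=\sum_{s\in\Sn}w(s)\phi_j(s)\,\bm{k}_j(s)\bm{k}_j(s)^\top.
\]
\end{lemma}

Often only some of the interactions are wanted. A model is \emph{hierarchical} if with $x_T$ it contains $x_{T'}$ for all $T'\subset T$. Among these models the complete one is least favorable.

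\begin{lemma}\label{lem:hier}
The $D$-efficiency of an invariant design in a hierarchical submodel of the model of order $d$ is at least its $D$-efficiency in the model of order $d$.
\end{lemma}

\section{$D$-Efficiency}\label{sec:D}
We begin with an explicit design. Add $n$ dummy rules, activate a uniformly chosen half of all $N=K+n$ rules, and discard the dummies. The resulting \emph{hypergeometric design} has orbit weights
\[
w(s)=B_K(s)B_n(s)/B_N(0),\qquad s\in\Sn.
\]
It does not depend on $d$. Put $a_j=\prod_{i=0}^{j-1}(N-2i)/(N-2i-1)$.

\begin{theorem}\label{thm:half}
In the model of order $d$ the hypergeometric design satisfies
\begin{equation}\label{eq:det}
\det\M=\prod_{j=0}^{d}\Biggl(a_j\prod_{i=n-d+j+1}^{n}\frac{i}{i+K-2j}\Biggr)^{\binom Kj}.
\end{equation}
Its $D$-efficiency is at least $\sqrt2/e>0.52$ in every hierarchical model whose interactions involve at most $n$ factors.
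\end{theorem}

For six rules, of which two to four may be active, the orbit weights are $3/14$, $8/14$ and $3/14$. For $d=2$ formula~\eqref{eq:det} gives the efficiency $0.8193$, compared with the optimal value $0.8854$ of Freise and Schwabe (2018).

The loss of an optimal design is governed by
\[
v=\min\{1,n^2/K\}.
\]
Here $n^2$ is the largest variance of $s(\bm{x})$ on the restricted region, and $K$ is its variance under the full factorial.

\begin{theorem}\label{thm:D}
As $K\to\infty$, uniformly in $d$ and $n$,
\[
-\log E_D=\frac dK\,(v-1-\log v)+o\Bigl(\frac{d}{K+n^2}\Bigr).
\]
\end{theorem}

Because of the uniformity we can pass to the worst case. Let
\[
\gamma=\max_{0<y\le1}y\,(y-1-\log y)\approx0.1619,\qquad
\gamma'=\max_{0<y\le1}\sqrt y\,(y-1-\log y)\approx0.4589.
\]

\begin{corollary}\label{cor:D}
\begin{enumerate}
\item[(a)] As $n\to\infty$, uniformly in $d$, $\ \inf_KE_D=1-(\gamma+o(1))\,d/n^2$.
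\item[(b)] As $K\to\infty$, $\ \min_{d,n}E_D=1-(\gamma'+o(1))/\sqrt K$.
\end{enumerate}
\end{corollary}

In (a) the least favorable number of rules is asymptotically $4.92\,n^2$. On the narrowest region, $n=d$, the worst-case loss is asymptotically $\gamma/d$, so it vanishes as the order of the model grows.

\section{$A$-Efficiency}\label{sec:A}
For the $A$-criterion estimability does not suffice. For $c\ge1$ define
\[
h(c)=\max_{0\le r\le1}\int_0^r\log\frac{8y(1-y)}{c^2-y^2}\,dy.
\]
This function is continuous, nonnegative and nonincreasing, with $h(1)=\log2$. The integrand is positive exactly where $7y^2-8y+c^2<0$. Hence $h(c)=0$ for $c\ge4/\sqrt7$, and for $1<c\le4/\sqrt7$ integration gives
\begin{equation}\label{eq:h}
h(c)=\max\Bigl\{0,\ \log\frac1{1-r_c}-c\log\frac{c+r_c}{c-r_c}\Bigr\},\qquad r_c=\frac{4+\sqrt{16-7c^2}}7.
\end{equation}
Let $c^*\approx1.2466$ be the smallest zero of $h$. We have $c^*<5/4$, because $r_{5/4}=25/28$ and $(28/3)^4<6^5$. Some values of $h$ are listed in Table~\ref{tab:h}.

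\begin{theorem}\label{thm:rate}
For all $1\le d\le n$, with an absolute constant in the error term,
\[
\log\inf_KE_A=-d\,h\Bigl(\frac{n+1}d\Bigr)+O(\log(n+1)).
\]
\end{theorem}

Beyond $c^*$ the exponent vanishes, and there is an analogue of Theorem~\ref{thm:D}.

\begin{theorem}\label{thm:A}
Let $c>c^*$ be fixed. As $n\to\infty$, uniformly in $K$ and in $d\le n/c$,
\[
\frac1{E_A}=1+\frac d{n^2}\bigl((1-v)^2+o(1)\bigr).
\]
\end{theorem}

The threshold is an immediate consequence of these two theorems.

\begin{corollary}\label{cor:A}
Let $d\to\infty$ and $n/d\to c$. If $c>c^*$, then $\inf_KE_A=1-(1+o(1))\,d/n^2$. If $c<c^*$, then $\inf_KE_A=\exp(-(h(c)+o(1))d)$ with $h(c)>0$.
\end{corollary}

Thus the worst-case $A$-efficiency is $2^{-d+o(d)}$ for $n=d$, but tends to one for $n\ge5d/4$.

\section{Discussion}\label{sec:disc}
Narrow bounds do produce small eigenvalues of the information matrix, but their multiplicities are small as well. For fixed $d$ and $n$, a proportion of order $K^{-t}$ of the eigenvalues is $O(K^{-t})$ for each $t\le d$, as the proof of Theorem~\ref{thm:rate} shows. For the $A$-criterion the two powers of $K$ cancel. For Kiefer's criteria $(p^{-1}\tr\M^{-q})^{-1/q}$ with $q>1$, and for the $E$-criterion, the case $t=1$ already forces the efficiency to zero as $K\to\infty$. So the $A$-criterion is the last in this family for which a bound free of $K$ is possible.

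We have not determined the best universal constant for the $D$-criterion. By Theorem~\ref{thm:half} and Corollary~\ref{cor:D}(b) the infimum of $E_D$ over all $(K,d,n)$ is attained and is at least $\sqrt2/e$. It is at most $(6^4/5^5)^{1/6}\approx0.8636$, the value for $K=5$ and $d=n=1$ (Freise et al., 2018, Table~1). We conjecture that this is the minimum.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $H_j$ be the space of homogeneous multilinear polynomials of degree $j$ annihilated by $\sum_k\partial/\partial x_k$. We use the following facts (Filmus and Mossel, 2019, Corollary~3.9 and Theorem~3.10). For $j\le K/2$ the dimension of $H_j$ is $\mu_j$. Under every exchangeable distribution different spaces $H_j$ are orthogonal, and for $g,g'\in H_j$
\[
\mathrm{E}(gg')=C_{g,g'}\,\mathrm{E}\prod_{i=1}^j(x_{2i-1}-x_{2i})^2,
\]
where $C_{g,g'}$ does not depend on the distribution.

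The last expectation is $2^j$ under the full factorial and $2^j\phi_j(s)$ on the orbit with sum $s$. Choose a basis of each $H_j$ which is orthonormal under the full factorial. On that orbit it is then orthogonal with squared norms $\phi_j(s)$. Multiply each basis element by each entry of $\bm{k}_j(s(\bm{x}))$. The products have degree at most $d$ and are orthonormal under the full factorial, and their Gram matrix under the design is the stated one. Their number is $\sum_{\ell\le d}\sum_{j\le\min\{\ell,K-\ell\}}\mu_j=p$, so they form a basis of the model.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
We adapt the familiar argument that the prediction errors of a stationary process decrease. We may assume that $\M$ is nonsingular. Order the sets $T$ by size, and within each size by $\sum_{k\in T}2^k$. Let $V(T)$ be the squared distance in $L^2(\xi)$ of $x_T$ from the span of all earlier monomials. If $k\notin T$, multiplication by $x_k$ is an isometry which maps the monomials preceding $x_T$ to monomials preceding $x_{T\cup\{k\}}$. Hence $V(T\cup\{k\})\le V(T)$, and the mean $g_\ell$ of $\log V(T)$ over $|T|=\ell$ is nonincreasing in $\ell$. By Gram--Schmidt orthogonalization, $\log\det\M=\sum_{\ell\le d}\binom K\ell g_\ell$.

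Let $\Delta$ be the family of sets in the submodel, and let $\alpha_\ell$ be the proportion of the $\ell$-sets which belong to $\Delta$. As $\Delta$ is hierarchical, $\alpha_\ell$ is nonincreasing. Omitting monomials can only increase distances, so $\log\det\M_\Delta\ge\sum_{T\in\Delta}\log V(T)$. The left-hand side is unchanged when $\Delta$ is permuted. Averaging over all permutations and applying Chebyshev's sum inequality gives
\[
\log\det\M_\Delta\ge\sum_{\ell\le d}\binom K\ell\alpha_\ell g_\ell\ge\frac{|\Delta|}p\log\det\M.\qedhere
\]
\end{proof}

The monic orthogonal polynomials of a symmetric probability distribution satisfy $Q_{i+1}=sQ_i-\beta_iQ_{i-1}$, and $Q_r$ has squared norm $\beta_1\cdots\beta_r$. We need three classical cases (Koekoek, Lesky and Swarttouw, 2010, Sections~9.5 and~9.11, in the variable $s$):
\begin{align}
\beta_i&=i(m-i+1)&&\text{for }B_m,\label{eq:kraw}\\
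\beta_i&=\frac{i(m-i+1)(n-i+1)(m+n-i+2)}{(m+n-2i+1)(m+n-2i+3)}&&\text{for }B_mB_n/B_{m+n}(0),\label{eq:hahn}\\
\beta_i&=\frac{i^2((n+1)^2-i^2)}{4i^2-1}&&\text{for equal weights on }\Sn.\label{eq:cheb}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The measure $w\phi_j=B_mB_n/B_N(0)$ has total mass $B_{N-2j}(0)/B_N(0)=a_j$. The determinant of $\M_j$ is the product, over the degrees $r$, of the ratios of the squared norms of the monic orthogonal polynomials for $w\phi_j$ and for $B_m$. By \eqref{eq:kraw} and~\eqref{eq:hahn} the ratio for $r=\ell-j$ is
\[
\lambda_{\ell,j}=a_j\prod_{i=1}^{\ell-j}\frac{(n-i+1)(N-2j-i+2)}{(N-2j-2i+1)(N-2j-2i+3)}
=\frac{a_\ell\,n!\,(N-2\ell+1)!}{(n-\ell+j)!\,(N-\ell-j+1)!}.
\]
Thus $\log\det\M=\sum_{\ell\le d}\sum_{j\le\min\{\ell,K-\ell\}}\mu_j\log\lambda_{\ell,j}$.

Use the last expression for $\lambda_{\ell,j}$, and the formula for $\mu_j$, for all $j\le\ell$. Under $j\mapsto K+1-j$ the former is unchanged and the latter changes sign. So the terms with $K-\ell<j\le\ell$ cancel, and the inner sum may be extended to $j\le\ell$. Summation by parts turns it into
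\[
\binom K\ell\log a_\ell-\sum_{j<\ell}\binom Kj\log\Bigl(1+\frac{K-2j}{n-\ell+j+1}\Bigr).
\]
Summing over $\ell$ proves~\eqref{eq:det}.

By Lemma~\ref{lem:hier} it suffices to prove the bound for $d=n$. Then \eqref{eq:det} reads
\[
\log\det\M=\sum_{i=1}^n\Biggl(\binom Ki\log a_i-\sum_{j<i}\binom Kj\log\Bigl(1+\frac{K-2j}i\Bigr)\Biggr).
\]
Fix $i$ and put $q=p_{i-1}/p_i<1$. By telescoping, $\sum_{j<i}\binom Kj(K-2j)=i\binom Ki$. Jensen's inequality therefore bounds the inner sum by
\[
p_{i-1}\log\frac{p_i}{p_{i-1}}=\binom Ki\frac{q\log(1/q)}{1-q}\le\binom Ki\sqrt q.
\]
Comparison of consecutive binomial coefficients gives $q\le i/(K-i+1)$. Since $y^2/(y-1)^2\ge(y+1)/(y-1)$ for $y>1$, and $N\le2K$, we get $a_i^2\ge(N+1)/(N+1-2i)\ge1+q$. Finally, $\sqrt q-\frac12\log(1+q)$ is increasing in $q$. Hence $\log\det\M\ge-p\,(1-\frac12\log2)$.
\end{proof}

For the remaining theorems we need two auxiliary results on the prediction variance at the excluded items. Put $\nu=n+1$, and let $u=1/\nu$ be the uniform distribution on $\Sn$. From now on $Q_r$ and $P_r$ are its monic and its orthonormal polynomials, and $\beta_i$ is given by~\eqref{eq:cheb}. For $0\le t\le d$ let
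\[
\pi_t=\frac1p\binom K{d-t},\qquad W_t=\sum_{|s|>n}B_K(s)\sum_{r=0}^tP_r(s)^2.
\]
For $K>d$ we have
\begin{equation}\label{eq:pi}
\frac{\mu_j}p\le\pi_t\le\prod_{i=1}^t\frac{d-i+1}{K-d+i}\le\Bigl(\frac d{K-d}\Bigr)^t.
\end{equation}
The letter $C$ denotes constants which may change from line to line.

\begin{lemma}\label{lem:inout}
Let $w\ge\rho B_K$ and $w\ge\varepsilon u$ on $\Sn$, where $\rho,\varepsilon>0$. If $j\ge L$, then $\M_j\ge\rho\,\I$. If $j<L$, then
\[
\tr\M_j^{-1}\le(t+1)/\rho+W_t/\varepsilon.
\]
\end{lemma}
\begin{proof}
On $\Sn$ we have $w\phi_j\ge\rho B_m$. For $j\ge L$ the support of $B_m$ lies in $\Sn$, which gives the first claim.

For $j<L$ we have $m>n\ge t$, so $\M_j$ is nonsingular of size $t+1$. Let $\psi(s)=\bm{k}_j(s)^\top\M_j^{-1}\bm{k}_j(s)$. Then $\tr\M_j^{-1}=\sum_sB_m(s)\psi(s)$. The terms with $s\in\Sn$ contribute at most $\rho^{-1}\sum w\phi_j\psi=(t+1)/\rho$.

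Further, $\psi(s)$ is the maximum of $g(s)^2/\sum w\phi_jg^2$ over nonzero polynomials $g$ of degree at most $t$. As $w\phi_j\ge\varepsilon\phi_j(n)u$, it follows that $\psi(s)\le\sum_{r\le t}P_r(s)^2/(\varepsilon\phi_j(n))$. For $|s|>n$ the monotonicity of $\phi_j$ gives $B_m(s)\le\phi_j(n)B_K(s)$. So these terms contribute at most $W_t/\varepsilon$.
\end{proof}

Put $b_i=(\nu^2-i^2)/4$ and, for $\kappa\ge0$,
\[
\Pi_t=\prod_{i=1}^t\frac{(2i-1)(d-i+1)}{b_i},\quad
J(r)=\int_0^r\log\frac{8y(d-y)}{\nu^2-y^2}\,dy,\quad
J_\kappa=\max_{0\le r\le d}(J(r)+\kappa r).
\]
Then $J_\kappa\ge J_0=d\,h(\nu/d)\ge0$. The logarithm of each of the factors $2i-1$, $d-i+1$ and $\nu\pm i$ is monotone in $i$, so comparison of sums with integrals gives
\begin{equation}\label{eq:Pi}
\log\Pi_t=J(t)+O(\log\nu),\qquad \max_{0\le t\le d}\log\Pi_t=J_0+O(\log\nu).
\end{equation}

\begin{lemma}\label{lem:W}
\begin{enumerate}
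\item[(a)] $W_t\le2(11tK/n^2)^t$ for $1\le t\le d$.
\item[(b)] $\pi_tW_t\le\nu^C\exp(J_\kappa-\kappa t)$ for $0\le t\le d$ and $\kappa\ge0$, with $C$ absolute.
\item[(c)] Fix $c>c^*$ and $t_0\ge1$. As $n\to\infty$, uniformly in $K$ and $d\le n/c$, we have $\sum_{t\ge t_0}\pi_tW_t=O((d/n^2)^{t_0})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The zeros of $Q_r$ lie in $[-n,n]$. For $s>n$ the recurrence therefore gives $0<Q_r(s)\le s^r$. Since $\beta_i\ge b_i$,
\begin{equation}\label{eq:crude}
P_r(s)^2\le s^{2r}/(b_1\cdots b_r),\qquad |s|>n.
\end{equation}
Here $b_1\cdots b_r\ge(n/4)^r\,n!/(n-r)!\ge(n^2/(4e))^r$, so $\sum_{r\le t}P_r(s)^2\le2(11s^2/n^2)^t$. Now use the moment bound $\sum_sB_K(s)s^{2t}\le(2t-1)!!\,K^t\le(tK)^t$.

(b) Let first $K>2\nu^2$. The bound in \eqref{eq:crude} increases with $r$, and $(K/(K-d))^t\le e$. By \eqref{eq:pi} and the moment bound, $\pi_tW_t\le e\nu\Pi_t$, and the claim follows from~\eqref{eq:Pi}. For $K=n$ we have $W_t=0$. It remains to consider $\nu<K\le2\nu^2$.

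For $s\ge\nu$ put $R_y=\sqrt{s^2-\nu^2+y^2}$ and $z_i^\pm=(s\pm R_i)/2$. Then $z_i^++z_i^-=s$ and $z_i^+z_i^-=b_i$, and $z_i^+$ increases with $i$. The recurrence and $\beta_i\ge b_i$ give
\[
Q_{i+1}-z_i^+Q_i\le z_i^-(Q_i-z_i^+Q_{i-1})\le z_i^-(Q_i-z_{i-1}^+Q_{i-1}).
\]
As $Q_1-z_0^+Q_0=z_0^-$, the left-hand side is at most $z_0^-\cdots z_i^-\le z_0^+\cdots z_i^+$. By induction $Q_r(s)\le(r+1)z_0^+\cdots z_{r-1}^+$. Hence, for $r\le t$,
\[
P_r(s)^2\le(r+1)^2\,\frac{b_0}{b_r}\prod_{i<r}\frac{z_i^+}{z_i^-}\le\nu^3\exp\int_0^t\log\frac{s+R_y}{s-R_y}\,dy.
\]
The entropy bounds for binomial coefficients give
\[
B_K(s)\le\exp\Bigl(-\int_0^s\artanh\frac yK\,dy\Bigr),\qquad
\pi_t\le(K+1)\exp\int_0^t\log\frac{d-y}{K-d+y}\,dy.
\]
Consequently $\pi_tW_t\le\nu^4(K+1)^2\max_s\exp(\Phi(K,s,t)-\kappa t)$, where
\[
\Phi(K,s,r)=\kappa r+\int_0^r\log\Bigl(\frac{d-y}{K-d+y}\cdot\frac{s+R_y}{s-R_y}\Bigr)dy-\int_0^s\artanh\frac yK\,dy.
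\]
We regard $\Phi$ as a continuous function of the real variables $K>\nu$, $\nu\le s\le K$ and $0\le r\le d$, and show that $\Phi\le J_\kappa$. The inequalities
\[
\frac{s+R_y}{s-R_y}\le\frac{4s^2}{\nu^2-y^2},\qquad \artanh\frac yK\ge\frac yK,\qquad
r\log s^2-\frac{s^2}{2K}\le\int_0^r\log(2Ky)\,dy
\]
yield $\Phi\le J_\kappa+d\log(K/(K-d))$, and the last term vanishes as $K\to\infty$. Suppose that $\Phi>J_\kappa$ at some point with $K=K_0$. Then $\Phi$ attains its supremum over the region $K\ge K_0$, say at $(K,s,r)$. Here $r>0$, because $\Phi(K,s,0)<0$. With $R=R_r$ and $j=d-r$ the derivatives are
\begin{align*}
\partial_r\Phi&=\kappa+\log\frac j{K-j}+\log\frac{s+R}{s-R},\\
\partial_s\Phi&=\int_0^r\frac{2\,dy}{R_y}-\artanh\frac sK=2\artanh\frac rR-\artanh\frac sK,\\
\partial_K\Phi&=-\frac12\log\Bigl(1-\frac{s^2}{K^2}\Bigr)-\log\frac{K-j}{K-j-r}.
\end{align*}
We have $\partial_r\Phi\to-\infty$ as $r\uparrow d$, $\partial_s\Phi\to\infty$ as $s\downarrow\nu$, and $\partial_s\Phi\to-\infty$ as $s\uparrow K$. So at the maximum $r$ and $s$ are interior, and the first two derivatives vanish.

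Put $z=KR/s$. From $\partial_r\Phi=0$ and $\kappa\ge0$ we get $(s+R)/(s-R)\le(K-j)/j$, that is, $z\le K-2j$. In particular $z<K-j$. From $\partial_s\Phi=0$ we get $s/K=2rR/(R^2+r^2)$, that is, $R^2+r^2=2rz$. Since $R>r$, it follows that $z>r$ and
\[
\Bigl(1-\frac{s^2}{K^2}\Bigr)^{-1/2}=\frac{R^2+r^2}{R^2-r^2}=\frac z{z-r}>\frac{K-j}{K-j-r}.
\]
Thus $\partial_K\Phi>0$, which contradicts maximality.

(c) Take $\kappa=2\log(c/c^*)>0$. Then $\nu^2-y^2\ge e^\kappa((c^*d)^2-y^2)$, so $J_\kappa\le d\,h(c^*)=0$. By (b) the terms with $t>\sqrt n$ have a sum which is smaller than every power of $1/n$. Since $K\ge c^*d$, part (a) and \eqref{eq:pi} give $\pi_tW_t\le2(Ctd/n^2)^t$. For $t_0\le t\le\sqrt n$ and large $n$ this is at most $2(Ctd/n^2)^{t_0}2^{t_0-t}$. Summation proves the claim.
\end{proof}

Let $w^\circ=B_K/B_K(\Sn)$ on $\Sn$ denote the orbit weights of the uniform design on $\mathcal{X}_{L,K-L}$.

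\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $w=(w^\circ+u)/2$, Lemmas~\ref{lem:blocks}, \ref{lem:inout} and~\ref{lem:W}(b) with $\kappa=0$ give, for every $K$,
\[
1/E_A\le2+2\sum_{t=0}^d\pi_tW_t\le\nu^Ce^{J_0}.
\]
Conversely, fix $d$, $n$ and $t$, and let $K\to\infty$. Then $\phi_j\to1$ on $\Sn$. Every invariant design satisfies $w\le\nu u$, and $\beta_1\cdots\beta_t\le2b_1\cdots b_t$ by Wallis' product. So, uniformly in the design, the smallest eigenvalue of $\M_j$ is at most
\[
\frac{\sum w\phi_jQ_t^2}{\sum B_mQ_t^2}\le(1+o(1))\frac{2\nu\,b_1\cdots b_t}{(2t-1)!!\,K^t}.
\]
Since $\mu_j/p\sim K^{-t}d!/(d-t)!$, we obtain $\liminf_{K\to\infty}1/E_A\ge\Pi_t/(2\nu)$. Maximizing over $t$ and using \eqref{eq:Pi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:D} and~\ref{thm:A}]
Let $G(\theta)=-\log\theta$ for the $D$-criterion and $G(\theta)=1/\theta-1$ for the $A$-criterion. The function $F(\theta)=G(\theta)+\theta-1$ is nonnegative, decreases on $(0,1]$ and vanishes at $1$. As $\tr\M=p$, the quantity to be minimized is
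\[
\Lambda=\sum_j\frac{\mu_j}p\tr G(\M_j)=\sum_j\frac{\mu_j}p\tr F(\M_j)\ge0.
\]
Its minimum is $-\log E_D$ or $1/E_A-1$, respectively. For the $D$-criterion and $j<L$ we will use
\begin{equation}\label{eq:logtr}
\tr G(\M_j)\le(t+1)\log\tr\M_j^{-1}.
\end{equation}
Put $\delta=d/K$ and $\tau=n^2/K$. It suffices to prove the expansions along an arbitrary sequence of triples $(K,d,n)$ as in the respective theorem. By passing to subsequences we may assume that $\tau$ is bounded or that $\tau\to\infty$.

\medskip
\emph{Narrow margins: $\tau$ bounded.} Here $\delta\to0$, $v\ge\delta$, and eventually $d<L$. Constants may depend on the bound for $\tau$. Let $\omega=1$ for the $D$-criterion and $\omega=1/v$ for the $A$-criterion. Both assertions then amount to
\begin{equation}\label{eq:goal}
\min\Lambda=\delta F(v)+o(\delta\omega).
\end{equation}
Replacing $v$ by $v(1+\eta)$ with $|\eta|\le1/2$ changes $F(v)$ and $G(v)$ by $O(|\eta|\omega)$. Moreover, $\delta F(v)$ and $\delta G(v)$ are $o(\omega)$, because $v\ge\delta$. From \eqref{eq:pi} and~\eqref{eq:phi} we get $\pi_t\le(2\delta)^t$ and
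\begin{equation}\label{eq:exp}
\frac{\mu_d}p=1+O(\delta),\qquad\frac{\mu_{d-1}}p=\delta+O(\delta^2),\qquad
\phi_j(s)=1+\frac jK\Bigl(1-\frac{s^2}K\Bigr)+O(\delta^2)
\end{equation}
for $j\le d$ and $s\in\Sn$.

For any invariant design the second diagonal entry of $\M_{d-1}$ is $\sum w\phi_{d-1}s^2/m\le\tau(1+O(\delta))$. The smallest eigenvalue obeys the same bound. If $\tau<1$, we retain only this eigenvalue in the $F$-form of $\Lambda$ and obtain the lower bound in~\eqref{eq:goal}. If $\tau\ge1$, that bound is trivial.

For the upper bound, mix the outermost and the central orbits to obtain symmetric weights $w_0$ with variance $vK$. Let $w=(1-\varepsilon)w_0+\varepsilon u$ with a small fixed $\varepsilon>0$. Its variance is $\tilde vK$ with $\tilde v=v(1+O(\varepsilon))$. By~\eqref{eq:exp},
\[
\M_d=1+\delta(1-\tilde v)+O(\delta^2),\qquad
\M_{d-1}=\operatorname{diag}\bigl(1+O(\delta),\ \tilde v(1+O(\delta))\bigr).
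\]
Since $G'(1)=-1$, the contribution of these two blocks to the $G$-form of $\Lambda$ is
\[
\delta\bigl(\tilde v-1+G(\tilde v)\bigr)+o(\delta\omega)=\delta F(v)+O(\varepsilon\delta\omega)+o(\delta\omega).
\]
For the other blocks, $B_K\le K^{-1/2}$ shows that Lemma~\ref{lem:inout} applies with $\rho=\varepsilon\sqrt K/\nu$. Thus $\tr\M_j^{-1}\le(C(t+1)+W_t)/\varepsilon$. For the $D$-criterion, \eqref{eq:logtr} and Lemma~\ref{lem:W}(a), together with $K/n^2\le1/\delta$, bound their contribution by
\[
C\sum_{t\ge2}(2\delta)^t\,t^3\log\frac1{\varepsilon\delta}=o(\delta).
\]
For the $A$-criterion, Lemma~\ref{lem:W}(c) bounds it by $C(\delta^2+(d/n^2)^2)/\varepsilon=o(\delta\omega)$. As $\varepsilon$ is arbitrary, \eqref{eq:goal} follows.

\medskip
\emph{Wide margins: $\tau\to\infty$.} Now $v=1$ and $n\to\infty$, and we need a design with $\Lambda=o(d/n^2)$. Take $w=(1-\varepsilon)w^\circ+\varepsilon u$ with $\varepsilon=n^{-3}$. We bound the $G$-form of $\Lambda$.

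If $j\ge L$, then $\M_j\ge(1-\varepsilon)\I$ by Lemma~\ref{lem:inout}. The same holds if $t=0$, because the monotonicity of $\phi_d$ gives $\sum w^\circ\phi_d\ge\sum B_K\phi_d=1$. Together these blocks contribute at most $C\varepsilon$.

For the remaining blocks $j<L$ and $t\ge1$, so $K\ge d+2j+2=3j+t+2$. Every $i$ with $j<i\le j+1+\lfloor t/3\rfloor$ satisfies $i\le d$ and $3i\le K+1$, and hence $\binom K{i-1}/\binom Ki\le\min\{1/2,2\delta\}$. Therefore
\begin{equation}\label{eq:piwide}
\pi_t\le\min\{1/2,2\delta\}^{1+\lfloor t/3\rfloor}.
\end{equation}

Let $t\le\tau/8$, and let $g$ be a polynomial of degree at most $t$ with $\sum B_mg^2=1$. Bonami's inequality states that $\sum B_mg^4\le9^t$ (O'Donnell, 2014, Chapter~9), and Hoeffding's inequality gives $\sum_{|s|>n}B_m(s)\le2e^{-\tau/2}$. By the Cauchy--Schwarz inequality,
\[
\sum_{|s|>n}B_m(s)g(s)^2\le\sqrt2\,3^te^{-\tau/4}\le\sqrt2\,e^{-\tau/10}.
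\]
So $\M_j\ge(1-\varepsilon)(1-\sqrt2e^{-\tau/10})\I$. By \eqref{eq:piwide} these blocks contribute at most $C(\varepsilon+\delta e^{-\tau/10})$. This is $o(d/n^2)$, because $\delta=\tau d/n^2$.

Finally let $t>\tau/8$, so that eventually $t\ge6$. Lemma~\ref{lem:inout} gives $\tr\M_j^{-1}\le(t+1)/(1-\varepsilon)+n^3W_t$. For the $A$-criterion the contribution is at most $C\varepsilon+Cn^3(d/n^2)^6=o(d/n^2)$ by Lemma~\ref{lem:W}(c). For the $D$-criterion, \eqref{eq:logtr} and Lemma~\ref{lem:W}(a) give $\tr G(\M_j)\le Ct^3\log n$. By \eqref{eq:piwide} we have $\pi_t\le C\delta^22^{-t/3}$, where $\delta^2=\tau^2d^2/n^4\le64t^2d/n^3$. The contribution is therefore at most
\[
C\,\frac{d\log n}{n^3}\sum_{t\ge1}t^52^{-t/3}=o(d/n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:D}]
Let $F(v)=v-1-\log v$. The main term in Theorem~\ref{thm:D} equals $vF(v)\,d/n^2$, and the error is $o(d/n^2)$. As $n\to\infty$, the values of $v$ obtained by varying $K$ become dense in $[0,1]$. This proves (a). The maximum of $vF(v)$ is attained at the root $v\approx0.2032$ of $\log v=2(v-1)$.

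For (b), the main term is at most $\sqrt v\,F(v)/\sqrt K$, with equality for $d=n$. The error is $o(K^{-1/2})$, because $n/(K+n^2)\le1/(2\sqrt K)$. The values of $v$ obtained by varying $n$ again become dense.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[ht]
\centering
\caption{Decay rate of the worst-case $A$-efficiency for $n/d\to c$, from~\eqref{eq:h}}\label{tab:h}
\begin{tabular}{lrrrrrr}
\hline
$c$&1.00&1.05&1.10&1.15&1.20&1.25\\
\hline
$h(c)$&0.693&0.473&0.322&0.197&0.089&0\\
\hline
\end{tabular}
\end{table}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amireddy, P., Behera, A.\,R., Paraashar, M., Srinivasan, S., and Sudan, M. (2024). Low degree local correction over the Boolean cube. arXiv:2411.07374.
\item Boppana, R., H{\aa}stad, J., Lee, C.\,H., and Viola, E. (2019). Bounded independence versus symmetric tests. \emph{ACM Transactions on Computation Theory}, \textbf{11}(4).
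\item Dunkl, C.\,F. (1976). A Krawtchouk polynomial addition theorem and wreath products of symmetric groups. \emph{Indiana University Mathematics Journal}, \textbf{25}, 335--358.
\item Filmus, Y., and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. \emph{Probability Theory and Related Fields}, \textbf{175}, 721--782. Numbering as in arXiv:1507.02713.
\item Freise, F., Holling, H., and Schwabe, R. (2018). Optimal designs for two-level main effects models on a restricted design region. arXiv:1808.06901.
\item Freise, F., and Schwabe, R. (2018). Optimal designs for $K$-factor two-level models with first-order interactions on a symmetrically restricted design region. arXiv:1811.12853.
\item Koekoek, R., Lesky, P.\,A., and Swarttouw, R.\,F. (2010). \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Berlin: Springer.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
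\item Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. New York: Wiley.
\item Schrijver, A. (2005). New code upper bounds from the Terwilliger algebra and semidefinite programming. \emph{IEEE Transactions on Information Theory}, \textbf{51}, 2859--2866.
\end{list}
\end{document}
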